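# A Distribution-Free Risk Bound for Rectified Nearest Feature Line Segment Holds Only up to Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Rectified Nearest Feature Line Segment (RNFLS) classifier deletes every segment that enters the territory of another class. This paper asks whether that is enough to keep the basic guarantee of the Nearest Neighbor (NN) rule: a limiting risk within a constant factor of the Bayes risk, for every distribution. We assume independent, identically distributed samples, Euclidean distance, and ties resolved in favor of NN. In the plane the guarantee holds, with a large absolute constant, for any finite number of classes. In every dimension $d\ge3$ it fails completely. We construct a singular two-class distribution with Bayes risk zero on which the error probability of NN tends to 0 and that of RNFLS tends to 1. Finally, enlarging the territories by any fixed factor greater than one restores the guarantee in every dimension.

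**Keywords**

Pattern classification, rectified nearest feature line segment, interpolation inaccuracy, Cover–Hart inequality, Stone's lemma

## 1 Introduction

Nearest Feature Line (NFL) [1] represents a class by the lines through pairs of its samples. These lines add information, but they can also run through regions that belong to other classes. Du and Chen [2] proposed RNFLS as a remedy. It replaces lines by segments, surrounds each sample with a ball reaching to the nearest sample of another class, and deletes the segments that trespass on these balls. They report good experimental results and conclude that the method works regardless of the shape of the distribution and of the dimension.

For NN, a statement of this kind is a theorem. Cover and Hart [3] showed that its limiting risk is at most twice the Bayes risk, and Stone [4] and Devroye [5] removed all assumptions on the distribution. The geometric reason is Stone's lemma: one sample can be the nearest neighbor of only boundedly many others. Guarantees of this type are known to fail in infinite-dimensional spaces, by examples going back to Preiss (see [6]), but they hold in every $\mathbb R^d$.

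Less is known about feature lines. The authors of [7] give a theoretical justification of NFL, and [2] compares unrectified segments with NN on a Gaussian model. Wang [8] proves consistency of a different rule, with one fitted subspace per class, under assumptions on the distribution. The territories of RNFLS are the balls used in class cover catch digraphs [9]. We know of no earlier study of whether rectification protects against all distributions.

The difficulty is that territories protect the samples, and a query is not a sample. Since $b$ samples span about $b^2/2$ segments, a small class may be able to reach a large number of queries through the gaps between territories. In this paper we show that this is impossible in the plane and possible in space.

The main contributions, under the conventions of Section 2.1, are:

- Proving a counterpart of Stone's lemma for rectified segments in the plane. It gives a limiting risk of at most $2\cdot10^6$ times the Bayes risk for every planar distribution, and hence consistency for every noiseless one (Proposition 1).
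- Constructing, for each $d\ge3$, one noiseless distribution on which the risk of RNFLS converges to 1. This distribution has no density (Proposition 2).
- Showing that territories enlarged by any factor $\lambda>1$ give a distribution-free bound in every dimension. For $\lambda\ge3$ the bound is three times the Bayes risk (Proposition 3).

## 2 Background

### 2.1 The Rectified Nearest Feature Line Segment Method

Samples lie in Euclidean $\mathbb R^d$ and carry labels from a finite set. Two samples are *friends* if their labels agree and *enemies* otherwise. Let $r_a$ be the distance from a sample $a$ to its nearest enemy, or $\infty$ if it has none. The *territory* of $a$ is the open ball with center $a$ and radius $\lambda r_a$. The method of [2] has $\lambda=1$. This section allows any $\lambda\ge1$, and Sections 3 and 4 take $\lambda=1$.

A segment joining two friends is *retained* if it misses the territories of all their enemies. Each sample is also retained, as a degenerate segment. A query receives the label of the nearest retained segment.

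In case of a tie, the NN label is chosen if it is among the tied labels, and otherwise a fixed order of the labels is used. NN itself chooses uniformly among equally near samples. Proposition 2 does not depend on these tie conventions.

Let $(X,Y)$ be the query and its label, and let the training set consist of $n$ independent copies of $(X,Y)$. We write $\mathcal R_n$ for the error probability of RNFLS, $g^*$ for a Bayes rule, and $\mathcal R^*=P\{Y\ne g^*(X)\}$ for the Bayes risk.

### 2.2 The Nearest Neighbor Guarantee

Let $(X',Y')$ be the training sample nearest to $X$. For every distribution, $\|X'-X\|\to0$ in probability, and $E|f(X')-f(X)|\to0$ for every bounded Borel function $f$ [4], [5], [10, Ch. 5]. Applying this to the posterior probabilities gives

$$P\{Y'\neq g^*(X)\}\to\mathcal R^*.\tag{1}$$

In particular, the limiting risk of NN is at most $2\mathcal R^*$.

### 2.3 Exposed Samples

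For a sample $q$, let $\delta_q$ be the distance to the nearest other sample. We call $q$ *exposed* if there is a segment $S_q$ whose endpoints are enemies of $q$ and which satisfies

$$\operatorname{dist}(q,S_q)<\delta_q,\qquad \operatorname{dist}(a,S_q)\ge\lambda r_a\quad\text{for every friend }a\ne q.\tag{2}$$

Suppose that $q$ is left out and used as the query. This does not change $r_a$ for its friends. If NN classifies $q$ correctly and RNFLS does not, then the winning segment satisfies (2), so $q$ is exposed.

**Lemma 1.** *If $q$ is exposed, then $0<\delta_q\le r_q<3\delta_q$.*

*Proof.* Only the last inequality needs proof. Let $a$ be a sample at distance $\delta_q$ from $q$. If $a$ is an enemy, then $r_q=\delta_q$. Otherwise (2) gives $r_a\le\operatorname{dist}(a,S_q)<2\delta_q$, and $r_q\le\delta_q+r_a$. □

For a set $A$ of exposed samples of one class, let $B(A)$ be the set of enemies lying within distance $6r_q$ of some $q\in A$. The next lemma follows Stone's exchangeability argument [4].

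**Lemma 2.** *Suppose that $|A|\le\gamma|B(A)|$ for every finite sample in $\mathbb R^d$ and every such set $A$. Then $\limsup_n\mathcal R_n\le(2+\gamma)\mathcal R^*$ for every distribution.*

*Proof.* Add the query to the training set, obtaining $n+1$ exchangeable samples. An error requires $Y\ne g^*(X)$, or $Y'\ne g^*(X)$, or that $Y=g^*(X)$ and $X$ is exposed. By (1), it suffices to bound the upper limit of the last probability by $\gamma\mathcal R^*$.

Fix a class $\omega$, a compact set $F\subseteq\{g^*=\omega\}$ and $\varepsilon>0$. Let $A$ consist of the exposed samples $q\in F$ of class $\omega$ with $\delta_q<\varepsilon$. By Lemma 1, $B(A)$ lies within $18\varepsilon$ of $F$. Taking expectations and dividing by $n+1$,

$$P\{Y=\omega,\ X\in F,\ X\text{ exposed},\ \delta_X<\varepsilon\}\le\gamma P\{Y\ne\omega,\ \operatorname{dist}(X,F)\le18\varepsilon\}.$$

Let $n\to\infty$, so that $P\{\delta_X\ge\varepsilon\}\to0$, and then let $\varepsilon\to0$. The right side tends to at most $\gamma P\{Y\ne\omega,\ g^*(X)=\omega\}$. By regularity, $F$ can be chosen to omit an arbitrarily small part of the probability of $\{g^*=\omega\}$. Summing over $\omega$ completes the proof. □

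## 3 Analyzing the Method in the Plane

In this section $d=2$. We first show that an annulus free of enemies cannot contain exposed samples at many different scales. We then show that all other scales can be charged to the enemies.

### 3.1 An Annulus Without Enemies

**Lemma 3.** *Let $z_1,\dots,z_m$ be exposed samples of one class. With respect to some origin and axis, suppose that their arguments lie in $[0,\pi/8]$ and that their norms $\rho_i>0$ satisfy $\rho_{i+1}\le\rho_i/16$. If no enemy has norm in $(\rho_m/16,\,2\rho_1]$, then $m\le5$.*

*Proof.* Put $D=\rho_m/16$ and $u_i=z_i/\rho_i$. Call an enemy *inner* if its norm is at most $D$, and *outer* otherwise. Since $\|u_i-u_j\|<0.4$,

$$\|z_i-z_j\|\le\rho_i-0.6\rho_j\quad(i<j),\qquad r_{z_j}\ge\rho_j-D.\tag{3}$$

For a set $S$ define $\Delta_j(S)=\rho_j-\operatorname{dist}(z_j,S)$, and write $S_i$ for $S_{z_i}$. By (2) and (3), for every $i<m$,

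$$\Delta_i(S_i)>0.6\rho_{i+1}\ge9.6D,\qquad \Delta_j(S_i)\le D\quad(j\ne i).\tag{4}$$

The endpoints of $S_i$ cannot both be inner, since then $\Delta_i(S_i)\le D$. Also, $S_i$ meets the disk $\|x\|\le2\rho_1$, because $\Delta_i(S_i)>0$.

Extend $S_i$ to infinity beyond each outer endpoint. By convexity, the added points lie outside that disk, so they are farther than $\rho_j$ from each $z_j$. Thus (4) still holds, and each $S_i$ with $i<m$ is now a ray with an inner endpoint or a full line.

*There are at most two rays.* Translate each ray so that it starts at the origin, and let $w_i$ be its direction. Each $\Delta_j$ changes by at most $D$, so the translated ray has $\Delta_i>8D$ and $\Delta_j\le2D$ for $j\ne i$. For a ray from the origin with direction $w$,

$$\Delta_j=\rho_j\bigl(1-\sin\min\{\angle(w,u_j),\pi/2\}\bigr),$$

which is nonincreasing in the angle. Hence $\angle(w_i,u_i)<\pi/2$. The argument of $w_i$ is not in $[0,\pi/8]$, since that would give $\Delta_m\ge0.6\rho_m>2D$. It therefore lies in $(-\pi/2,0)$ or in $(\pi/8,5\pi/8)$.

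For two rays $i\neq j$, the inequalities on $\Delta$ force $\angle(w_i,u_i)<\angle(w_j,u_i)$ and $\angle(w_j,u_j)<\angle(w_i,u_j)$. This is impossible if their arguments lie in the same one of the two intervals.

*There is at most one line with $1<i<m$.* Suppose that $S_j$ and $S_k$ are lines with $1<j<k<m$. Both miss the open disk of radius $\rho_1-D$ about $z_1$, and by (3) this disk contains every $z_l$. So for either line $S$, all the $z_l$ lie on one side of it. There are thus a unit vector $\nu$ and a number $h$ with $\operatorname{dist}(z_l,S)=z_l\cdot\nu+h$, that is,

$$\Delta_l(S)=\tfrac12\rho_l\|u_l-\nu\|^2-h\qquad(1\le l\le m).\tag{5}$$

Put $\theta=\sqrt{\rho_k/\rho_j}\le1/4$, and let $\nu$ be the normal of $S_k$. Since $\Delta_k(S_k)$ exceeds both $\Delta_j(S_k)$ and $\Delta_1(S_k)$,

$$\|u_j-\nu\|\le\theta\|u_k-\nu\|,\qquad\|u_1-\nu\|\le\tfrac14\theta\|u_k-\nu\|.$$

The first inequality and $\|u_k-u_j\|<0.4$ give $\|u_k-\nu\|\le8/15$. Adding the two inequalities then gives $\|u_1-u_j\|\le2\theta/3$.

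Now let $\nu'$ be the normal of $S_j$. From $\Delta_j(S_j)>\Delta_1(S_j)$ we get $\|u_1-\nu'\|\le\frac14\|u_j-\nu'\|$, and so $\|u_j-\nu'\|\le8\theta/9$. By (5),

$$\Delta_j(S_j)-\Delta_1(S_j)\le\tfrac{32}{81}\rho_k<0.4\rho_k.$$

By (4), the same difference exceeds $0.6\rho_{j+1}-D>0.5\rho_k$, a contradiction.

The indices $2,\dots,m-1$ therefore account for at most two rays and one line, so $m\le5$. □

### 3.2 Counting the Exposed Samples

We organize the enemies by the farthest-point ordering of Gonzalez [11].

**Lemma 4.** *In the plane, every set $A$ of exposed samples of one class satisfies $|A|\le1.7\cdot10^6\,|B(A)|$.*

*Proof.* Assume that $A$ is nonempty, and let $B$ be the set of distinct positions in $B(A)$. Order $B$ by starting anywhere and repeatedly taking a point farthest from those already taken. Let $\ell(b)$ be the distance from $b$ to its predecessors, with $\ell=\infty$ for the first point. Then $\ell$ is nonincreasing along the order, and:

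- (a) distinct $b,b'\in B$ satisfy $\|b-b'\|\ge\min\{\ell(b),\ell(b')\}$;
- (b) for every $t>0$, each point of $B$ is at distance less than $t$ from some $b\in B$ with $\ell(b)\ge t$.

For $q\in A$, apply (b) with $t=r_q$ to a nearest enemy of $q$. This assigns $q$ to a point $o\in B$ with

$$r_q\le\|q-o\|<2r_q\le2\ell(o).\tag{6}$$

Let $A_o$ be the set of samples assigned to $o$.

Fix $o$. For $j\in\mathbb Z$, let *shell $j$* be the set $\{x:2^j\le\|x-o\|<2^{j+1}\}$. By Lemma 1 and (6), each $q\in A_o$ in shell $j$ has $\delta_q>2^j/6$. The disks of radius $2^j/12$ about these samples are disjoint, so comparing areas shows that there are at most $25^2-11^2=504$ of them.

Call $j$ *used* if shell $j$ meets $A_o$. Call $j$ *marked* if shell $j$ meets $B$ and $2^j<4\ell(o)$. Let $\kappa(o)$ be the number of marked indices. At most $6\kappa(o)$ used indices $j$ have a marked index in $[j-4,j+1]$. The marked indices separate the remaining used indices into at most $\kappa(o)+1$ groups.

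Each group has at most 400 members. Otherwise, choose one point of $A_o$ from each of its shells. Sort these points by $j$ modulo 5 and by 16 equal sectors about $o$. Some six points $z_1,\dots,z_6$ share a residue and a sector. Let their shells be $j_1>\dots>j_6$. Their distances $\rho_i$ from $o$ satisfy $\rho_{i+1}\le\rho_i/16$.

By Lemma 3, there is an enemy whose distance from $o$ lies in $(\rho_6/16,2\rho_1]$. By (6), it is within $3\rho_1<6r_{z_1}$ of $z_1$, so it belongs to $B$, and its distance from $o$ is less than $4\ell(o)$. Its shell is therefore marked and has index in $[j_6-4,j_1+1]$. The definition of the group excludes this. Consequently

$$|A_o|\le504\,\bigl(406\,\kappa(o)+400\bigr).\tag{7}$$

It remains to bound $\sum_o\kappa(o)$. For each $o$, at most five marked indices satisfy $2^j>\ell(o)/8$. For any other marked index $j$, apply (b) with $t=2^j$ to a point of $B$ in shell $j$. This gives $b\neq o$ with $\ell(b)\ge2^j$ and $\|b-o\|<3\cdot2^j$. Since $\ell(o)\ge8\cdot2^j$, property (a) forces $\ell(b)<3\cdot2^j$.

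Thus each $b$ arises for at most two values of $j$. Given $b$ and $j$, there is at most one $o$, because two candidates would be less than $6\cdot2^j$ apart, contrary to (a). Hence $\sum_o\kappa(o)\le7|B|$. Summing (7) gives $|A|\le504\cdot3242\,|B|<1.7\cdot10^6|B|$. □

### 3.3 The Risk Bound

**Proposition 1.** *For $d\le2$ and every distribution with finitely many classes, RNFLS satisfies*

$$\limsup_{n\to\infty}\mathcal R_n\le2\cdot10^6\,\mathcal R^*.$$

*In particular, $\mathcal R_n\to0$ whenever $\mathcal R^*=0$.*

*Proof.* For $d=2$, combine Lemmas 2 and 4. The case $d=1$ follows by embedding the line in the plane. □

We have not tried to optimize the constant. The next section shows that no constant works when $d\ge3$.

## 4 Analyzing the Method in Three or More Dimensions

In the plane, a ray could pass a family of territories on only two sides. In space there is room for arbitrarily many such rays. We first build a cluster that uses this room. We then let many clusters share the far endpoints of their rays, and finally repeat the construction at all scales.

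Fix $d\ge3$. An *interval* of indices means a nonempty set of consecutive integers in $\{1,\dots,K\}$.

### 4.1 Building a Cluster

The cluster is the image of a parabola under inversion. As with the moment curve, linear functionals act on it as polynomials.

**Lemma 5.** *Let $c=(0,0,\frac12)\in\mathbb R^3\subseteq\mathbb R^d$. For every $K$ there are distinct nonzero points $z_1,\dots,z_K$ on the sphere $\|z-c\|=\frac12$, and a unit vector $w_I$ for each interval $I$, with the following properties. If $W_I$ is the ray from $0$ in direction $w_I$, then for all $k\in I$ and $j\notin I$,*

$$w_I\cdot z_j<0<w_I\cdot z_k,\qquad\operatorname{dist}(z_k,W_I)<\|z_k-z_j\|.\tag{8}$$

*Proof.* Put $p(t)=(t,t^2,1)$ and $z_k=p(t_k)/\|p(t_k)\|^2$. The third coordinate of $z_k$ equals $\|z_k\|^2$, so $z_k$ lies on the sphere. For $I=\{i,\dots,i'\}$, let $w_I$ be the unit vector in $\mathbb R^3$ for which $w_I\cdot p(t)$ is a positive multiple of

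$$(t-t_i+1)(t_{i'}+1-t).$$

It depends only on $t_i$ and $t_{i'}$, and $w_I\cdot z_k>0$ for $k\in I$ when the $t_k$ increase.

Take $t_1=1$. Choose each later $t_j$ so large that $t_j\ge t_{j-1}+2$, that $\|z_j\|\le\|z_{j-1}\|/2$, and that

$$2\|z_j\|\|z_k\|<(w_I\cdot z_k)^2\quad\text{whenever }k\in I\subseteq\{1,\dots,j-1\}.$$

The sign conditions in (8) follow from the spacing of the $t_j$. For $k\in I$,

$$\operatorname{dist}(z_k,W_I)^2=\|z_k\|^2-(w_I\cdot z_k)^2.$$

If $j$ precedes $I$, then $\|z_k-z_j\|\ge\|z_k\|$. If $j$ follows $I$, then $\|z_k-z_j\|^2\ge\|z_k\|^2-2\|z_j\|\|z_k\|$. In both cases the last inequality of (8) follows. □

### 4.2 Building a Block

**Lemma 6.** *There is a constant $g=g(d)$ with the following property. Given $K$, $L$ and a closed ball $U\subset\mathbb R^d$, there are disjoint closed balls in $U$, called cells, each of at most half its radius. They consist of sites $Z_{l,k}$ ($l\le L$, $k\le K$), at most $gL$ guards, and one target $E_I$ for each interval $I$.*

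*Consider any sample with labels in $\{0,1\}$, and any $y\in\{0,1\}$, $l$ and $I$, such that:*

1. *every sample in $U$ lies in a cell;*
2. *all samples in guards and targets have label $1-y$;*
3. *every guard and the target $E_I$ contain a sample;*
4. *the sites $Z_{l,k}$ with $k\in I$ contain no sample.*

*Then RNFLS assigns label $1-y$ to every query in $\bigcup_{k\in I}Z_{l,k}$.*

Nothing is assumed about the samples outside $U$, or about the labels in the occupied sites.

*Proof.* The rule is invariant under translation and scaling, so we may choose $U$ last. Let $\Gamma$ be a finite subset of the sphere $\|x\|=3$ that comes within $1/2$ of every point of that sphere.

Choose a unit vector $v$ parallel to no $w_I$, and put $o_l=lHv$. Cluster $l$ has sites centered at $z_{l,k}=o_l+z_k$, and guards centered at $o_l$, at $o_l+c$ and at the points of $o_l+\Gamma$. Its *zone* is the closed ball of radius 5 about $o_l$. Take $H$ so large that the zones are disjoint and each ray $o_l+W_I$ misses all the other zones.

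Center $E_I$ at $e_I=H'w_I$. As $H'\to\infty$, the segment $[o_l,e_I]$ converges on bounded sets to the ray $o_l+W_I$. So for large $H'$, the points $e_I$ are distinct and outside all zones, and for all $l$ and $I$:

- (A) $[o_l,e_I]$ misses all the other zones;
- (B) $(e_I-o_l)\cdot(z_{l,j}-o_l)<0$ for $j\notin I$;
- (C) $\operatorname{dist}(z_{l,k},[o_l,e_I])<\|z_{l,k}-z_{l,j}\|$ for $k\in I$ and $j\notin I$.

Choose $M\ge1$ so that the zones and the points $e_I$ lie in $\|x\|<M$. Add outer guards centered at the points of $M\Gamma$, and let $U$ be the ball $\|x\|\le5M$. There are $(|\Gamma|+2)L+|\Gamma|$ guards in all.

Give all cells a common radius $\sigma\le1/10$. Take $\sigma$ so small that the cells are disjoint, that the targets lie in $\|x\|<M$ and outside the zones, and that (A)–(C) persist when each center is replaced by any point of its cell. We also require:

- (D) a segment joining two different sites of cluster $l$ passes at distance less than $\frac12-2\sigma$ from each point of the guard at $o_l+c$.

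This is possible because the midpoint of a chord lies strictly inside the sphere.

Now let $q\in Z_{l,k}$ with $k\in I$. Let $S$ join a sample $o'$ in the guard at $o_l$ to a sample in $E_I$.

*The segment $S$ is retained.* Let $a$ be a sample with label $y$. There are three cases.

- If $a\in Z_{l,j}$, then $j\notin I$. By (B), the point of $S$ nearest to $a$ is its enemy $o'$. Hence $\operatorname{dist}(a,S)\ge r_a$.
- If $a$ is in a site of another cluster $l'$, then $r_a\le1+2\sigma$, because the guard at $o_{l'}$ is occupied. Its territory lies in that zone, and (A) applies.
- If $a\notin U$, take any $x\in S$, and let $x'$ be the point of $[x,a]$ with norm $3M$. Some sample $b$ in an outer guard satisfies $\|b-x'\|\le M/2+\sigma<\|x-x'\|$. Therefore $r_a\le\|a-b\|<\|a-x\|$.

*Every retained segment $S'$ with label $y$ is farther from $q$ than $S$ is.* Suppose not. Since $\operatorname{dist}(q,S)\le\|q-o'\|\le1+2\sigma$, the segment $S'$ has a point within $2+3\sigma<3$ of $o_l$.

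The samples in the guards at $o_l+\Gamma$ are at distance at least $2-2\sigma$ from all samples with label $y$. Their territories thus cover the sphere of radius 3 about $o_l$. So $S'$ lies inside this sphere, and its endpoints lie in sites $Z_{l,j}$ and $Z_{l,j'}$ with $j,j'\notin I$.

A sample in the guard at $o_l+c$ has a territory of radius at least $\frac12-2\sigma$. If $j\ne j'$, then (D) shows that $S'$ is deleted. If $j=j'$, then $S'\subseteq Z_{l,j}$, which contradicts (C). □

### 4.3 Building the Distribution

A single block defeats RNFLS only for a limited range of sample sizes. We place a new block inside every cell, in the spirit of the multiscale counterexamples discussed in [6]. To obtain failure for all large $n$, we give the sites masses of many different orders. Then, at any given $n$, only a small fraction of the mass is passing from one scale to the next.

**Proposition 2.** *For every $d\ge3$ there is a two-class distribution with equal priors, such that $X$ is bounded and has no atoms, $Y$ is a function of $X$, and RNFLS satisfies*

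$$\lim_{n\to\infty}\mathcal R_n=1.$$

*For this distribution $\mathcal R^*=0$, and the risk of NN tends to $0$.*

*Proof.* We build a tree. A node consists of a closed ball, a label $y$, a mass $m$, and a parameter $s$ that is a power of two. There are two roots, with disjoint balls, labels 0 and 1, masses $1/2$, and a parameter $s_0$ that is sufficiently large in terms of $d$.

Given a node, divide $[0,1)$ into $s$ equal intervals, and cut the $i$-th of them into $2^{is}$ equal *pieces*. Number all the pieces from left to right as $P_1,\dots,P_K$, and let $p_k$ be their lengths. The pieces are dyadic intervals. Their lengths take the $s$ values $2^{-is}/s$, and the pieces of each length have total length $1/s$.

Apply Lemma 6 to the ball of the node, with this $K$ and with $L=s^5$. The children of the node are the following cells.

- Each site $Z_{l,k}$ has label $y$, parameter $2s$, and mass $m(1-1/s)p_k/L$.
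- The guards have label $1-y$ and parameter $4^{s^2}$. They share the mass $m/(2s)$ equally.
- For each dyadic interval $J\subseteq[0,1)$ that is a union of pieces, take the target indexed by those pieces, and call it $E_J$. These targets have label $1-y$ and parameter $4^{s^2}$. They share the mass $m/(2s)$ in proportion to the lengths $|J|$.

At most $2s^2$ dyadic lengths occur, so $E_J$ has mass at least $m|J|/(4s^3)$.

Choose a root and descend the tree at random, with probabilities proportional to mass. The balls shrink to a point $X$. Masses at least halve at each step, so $X$ has no atoms.

A step from a node with parameter $s$ changes the label with probability $1/s$, and the parameter at least doubles at each step. Hence

$$P\{\text{the label ever changes below a given node with parameter }s\}\le2/s.\tag{9}$$

By the Borel–Cantelli lemma, the label is eventually constant. Let $Y$ be its final value. Balls at equal depth are disjoint, so $X$ determines the path, and hence determines $Y$. The priors are equal by symmetry.

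Fix $n$. Call a node *dense* if $nm\ge s^8$, *sparse* if $nm\le1/s$, and *transitional* otherwise. Each node is tested with its own mass and parameter.

*Step 1. Let a dense node have label $y$ and parameter $s$, and let its child $Z_{l,k}$ be sparse. With probability at least $1-3/s$, RNFLS assigns label $1-y$ throughout $Z_{l,k}$.*

Put $N=nm$, where $m$ is the mass of the parent. Sparseness gives $Np_k\le s^4$, while $N\ge s^8$. So there is a dyadic interval $J\supseteq P_k$ with

$$s^4\le N|J|<2s^4.$$

It is a union of pieces, since dyadic intervals are nested or disjoint. We apply Lemma 6 with the corresponding interval of indices. Condition 1 always holds. The other conditions can fail in four ways.

- A site of cluster $l$ indexed by $J$ is occupied. This has probability at most $N|J|/L<2/s$.
- The target $E_J$ is empty. This has probability at most $e^{-s/4}$.
- Some guard is empty. There are at most $gs^5\le s^6$ guards, each of mass at least $m/(2s^7)$. So this has probability at most $s^6e^{-s/2}$.
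- A sample in a guard or target has label $y$. We have $N\le s^4/p_k\le s^52^{s^2}$. By (9), this has probability at most $2N\,4^{-s^2}\le2s^52^{-s^2}$.

For $s\ge s_0$, the sum of these bounds is at most $3/s$.

*Step 2. From any node with parameter $s$, the probability of stepping to a transitional site is at most $1/s$.*

A site of mass $m'$ is transitional only if $1/(2s)<nm'<(2s)^8$. The endpoints of this range have ratio $(2s)^9<2^s$. Distinct site masses have ratio at least $2^s$, so at most one of them falls in the range. The sites of any one mass are entered with total probability at most $1/s$.

*Step 3.* Fix a depth $h$, and put $s_h=2^hs_0$. There are finitely many nodes at depth $h$, and each has parameter at least $s_h$. For all large $n$, they are all dense.

Follow the path of the query below depth $h$. By (9) and Step 2, with probability at least $1-4/s_h$, every step leads to a site that is not transitional. On this event, consider the first node below depth $h$ that is not dense. It exists because the masses tend to zero. It is a sparse site with a dense parent, and the label of that parent is $Y$.

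The training set is independent of the path, so Step 1 gives

$$\liminf_{n\to\infty}\mathcal R_n\ge(1-4/s_h)(1-3/s_h).$$

Letting $h\to\infty$ proves that $\mathcal R_n\to1$. The statement about NN follows from (1). □

## 5 A Remedy and Discussions

### 5.1 Enlarging the Territories

The harmful segments in Section 4 start on or near the boundaries of many territories at once. Any enlargement of the territories removes this possibility. The proof is a version of Stone's cone argument [4].

For $\lambda>1$, let $\gamma(d,\lambda)$ be the largest number of unit vectors in $\mathbb R^d$ whose mutual distances exceed $\lambda-1$. Comparing volumes gives $\gamma(d,\lambda)\le\bigl(\frac{\lambda+1}{\lambda-1}\bigr)^d$. For $\lambda\ge3$ we have $\gamma(d,\lambda)=1$.

**Proposition 3.** *Let the territories have radii $\lambda r_a$ with a fixed $\lambda>1$, and let the samples themselves always be retained. For every $d$ and every distribution with finitely many classes,*

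$$\limsup_{n\to\infty}\mathcal R_n\le\bigl(2+\gamma(d,\lambda)\bigr)\mathcal R^*.$$

*In particular, for $\lambda\ge3$ the bound is $3\mathcal R^*$ in every dimension.*

*Proof.* Let $A$ be a set of exposed samples of one class. Assign each of them to a nearest enemy, which belongs to $B(A)$. Suppose that distinct $q,a\in A$ are assigned to the same enemy, placed at the origin, and that $\|q\|\le\|a\|$. If their directions were within distance $\lambda-1$, then

$$\|a-q\|\le\|a\|-\|q\|+(\lambda-1)\|q\|.$$

Since $\operatorname{dist}(q,S_q)<\delta_q\le\|q\|$, this would give

$$\operatorname{dist}(a,S_q)<\|a\|+(\lambda-1)\|q\|\le\lambda r_a,$$

contrary to (2). Hence $|A|\le\gamma(d,\lambda)|B(A)|$, and Lemma 2 applies. □

### 5.2 Finite Samples and Densities

The change between dimensions two and three is already visible in leave-one-out errors. For distinct points in the plane, a sample is a nearest neighbor of at most six others. With Lemma 4, this shows that a class with $b$ enemies suffers $O(b)$ leave-one-out errors, however large the class is.

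In $\mathbb R^3$, take $K=L$ in Lemma 6. Put one sample with label $y$ in each site, and one with label $1-y$ in each guard and each target $E_{\{k\}}$. Then at most $(g+1)K$ enemies cause all $K^2$ samples of class $y$ to be misclassified when left out.

The distribution in Proposition 2 cannot have a density. Indeed, suppose that $X$ has a density and $\mathcal R^*=0$. By Lebesgue's differentiation theorem, for almost every query, $\delta_X$ is of order $n^{-1/d}$ while $n^{1/d}r_X\to\infty$ in probability. Lemma 1 and (1) then give $\mathcal R_n\to0$.

Smoothness does not prevent the failure at a given sample size, however. Stop the construction after the children of one root, and put a smooth density with the child's label in each of their cells, scaled to total mass one. For $n=s_0^8$ the root is dense and every site is sparse, so Step 1 gives $\mathcal R_n\ge1-4/s_0$. Here $s_0$ can be arbitrarily large, the classes have disjoint compact supports, and the class that causes these errors has prior only $1/s_0$.

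## 6 Conclusions

This paper determines when rectification gives a distribution-free bound on the limiting risk in terms of the Bayes risk. With the original territories, such a bound holds exactly when $d\le2$. From dimension three on, the error probability can tend to one on a noiseless, singular problem that NN learns. Enlarging the territories by any fixed factor greater than one restores a bound in every dimension.

The best constant in Proposition 1 remains open. In particular, we do not know whether the Cover–Hart factor 2 is valid in the plane. It would also be useful to find the true growth of the best constant in Proposition 3 as $\lambda$ decreases to one.
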